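\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Hybrid multi-observer for the state estimation error:\\ sharp tuning rates for triangular plants in white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-observer runs $N$ estimators in parallel and uses the measured output to decide which ones to trust. We determine how fast it can match the best estimator of an arbitrary bank in the state estimation error, which is never measured. We consider single-output Lipschitz plants of order $n\ge2$ in triangular form, with state in a known compact convex set, a bounded unknown disturbance in the last equation, and white measurement noise of bounded unknown intensity. Let $\nu$ be the discount rate of the cost and $\Theta=1/(\nu\log N)$. We present a hybrid scheme that preserves the input-to-state stability of a nominal observer. Its discounted mean-square state error exceeds that of the best estimator by $O(\Theta^{-1/n})$ when only the last equation is nonlinear, and by $O((\log\log\Theta/\log\Theta)^{2/(n-1)})$ in general. Both rates are optimal in the worst case over banks and over the plants of the respective class. For autonomous analytic plants with an equilibrium inside the state set, we prove that a polynomial rate is achievable for all banks if and only if the inverse of the observability map extends to an entire map of finite order.
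\end{abstract}

\section{Introduction}
Convergent observers are known for many classes of nonlinear systems \cite{survey}, but their gains remain hard to choose. A large gain reacts quickly to disturbances and amplifies measurement noise. A small gain does the opposite, and the right compromise depends on signals that are unknown at the design stage.

Petri, Postoyan, Astolfi, Ne\v{s}i\'c and Andrieu \cite{petri} proposed to make this choice online. They run a nominal observer alongside copies with arbitrary gains, all called \emph{modes}, and select the mode with the smallest discounted cost. They prove that input-to-state stability is preserved and that this cost is improved. Their cost is built from the output error and the correction effort. They leave open the same question for a cost on the \emph{state} estimation error. The distinction matters, since the two costs can rank the modes in opposite orders, see Section~\ref{sec:cases}.

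Related guarantees exist in other settings. For linear plants, logarithmic regret is known for prediction against the Kalman filter \cite{tsiamis} and for output prediction against Luenberger predictors \cite{pai}. When the model is unknown, sublinear regret in the state error is impossible without additional measurements \cite{ye}. For differentiators, \cite{murin} proves an oracle inequality for selecting a window length by Stein's unbiased risk estimate, and \cite{seeber} studies worst-case optimality under bounded noise. Unbiased estimates of an unobserved loss underlie universal filtering of finite-alphabet sequences \cite{weissman}, and a smoother is used to train a causal estimator in \cite{teichner}. To our knowledge, the time needed to match the best of several arbitrary observers of a nonlinear plant, in the state error, has not been determined.

We determine it for plants in the triangular form of high-gain observer theory \cite{gho,khalil}, with bounded state, a bounded disturbance in the last equation and white measurement noise. The idea of the scheme is to score the modes against a \emph{reference} computed from slightly later measurements. The reference is far too noisy to be used as an estimate, but its noise is independent of the estimates being scored. Suppose that the mean-square state error should exceed that of the best mode by at most $\eps^2$, for every bank of $N$ modes. Our results on the horizon $1/\nu$ that this requires are the following.
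\begin{itemize}
\item If only the last equation is nonlinear, a horizon of order $\eps^{-2n}\log N$ is sufficient. It is necessary as soon as the plant has a trajectory strictly inside its constraints.
\item For general Lipschitz nonlinearities, a horizon $\exp(C\eps^{1-n}\log(1/\eps))\log N$ is sufficient. For an explicit plant it is necessary, up to the value of $C$.
\item If the nominal observer has root-mean-square output error at most $a$, the polynomial horizon suffices again for $\eps$ down to the order $a^{1/(n-1)}$. This threshold is sharp for polynomial horizons.
\item For an autonomous analytic plant with an interior equilibrium, a horizon polynomial in $1/\eps$ suffices if and only if the inverse observability map is entire of finite order.
\end{itemize}
The scheme also inherits input-to-state stability from the nominal observer, with gains that depend neither on the bank nor on the horizon.

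Several tools are borrowed. The weights are exponential weights with discounting \cite{chernov}, a second-order correction as in \cite{wintenberger}, and interleaving to handle delay \cite{delay}. Unbiased estimation of a polynomial approximation, and lower bounds by moment matching, come from the estimation of nonsmooth functionals \cite{lns,cailow}. The multiscale truncation in Theorem~\ref{thm:entire} is in the spirit of \cite{kp}, and Lemma~\ref{lem:assouad} is a version of Assouad's argument \cite{tsybakov}. The use of a zero-gain copy of the plant with resets is taken from \cite{petri}.

\medskip\noindent\textbf{Notation and preliminaries.}
We write $|\cdot|$ for the Euclidean norm and $\|v\|_I$ for the essential supremum of $|v|$ on $I$. The projection onto a closed convex set $\mathcal S$ is $\Pi_{\mathcal S}$, and $\sat_S$ is the projection onto the centered ball of radius $S$. For two probability measures, $\sfP\wedge\sfP'$ is the largest measure below both; its mass is $1-\TV(\sfP,\sfP')$. An entire map $F$ on $\mathbb C^n$ has \emph{finite order} if $|F(\zeta)|\le C\exp(|\zeta|^\rho)$ for some $C,\rho>0$. We use two classical facts on polynomials of degree at most $K$ in each variable on the cube $[-r,r]^n$ \cite{timan}.
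\begin{itemize}
\item (Jackson) A function with Lipschitz constant $\Lambda$ is uniformly within $C_nr\Lambda/K$ of such a polynomial.
\item (Bernstein) If such a polynomial $P$ is bounded by $1$ on the cube, then $|P(\zeta)|\le\prod_{l}(1+2|\zeta_l|/r)^K$ on $\mathbb C^n$.
\end{itemize}

\section{Problem statement}
We consider the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=x_{i+1}+\varphi_i(x_1,\dots,x_i,u),\qquad 1\le i<n,\\
\dot x_n&=\varphi_n(x,u)+v,\\
y&=x_1+w,
\end{aligned}
\end{equation}
where $n\ge2$, $u$ is a measured input, $v$ is an unknown disturbance and $w$ is the measurement noise. The plant is in \emph{phase-variable form} if $\varphi_1=\dots=\varphi_{n-1}=0$. The next assumption holds throughout.

\begin{ass}\label{ass:plant}
The input takes values in a compact set $\mathcal U$. The map $\varphi$ is continuous, and globally Lipschitz in $x$ uniformly in $u$. A compact convex set $\X\subset\R^n$ and bounds $M,\bar\sigma>0$ are given.
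\end{ass}

We fix $R\ge1$ such that $|x|\le R$ on $\X$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the data of Assumption~\ref{ass:plant} and may change from line to line.

A \emph{scenario} is an initial state together with deterministic measurable signals $u,v,\sigma$ such that $u(t)\in\mathcal U$, $|v(t)|\le M$, $0\le\sigma(t)\le\bar\sigma$ and $x(t)\in\X$ for all $t\ge0$. In particular $|\dot x|\le C$. For the performance analysis, $w$ is white noise of intensity $\sigma$. This means that we observe
\[
Y(t)=\int_0^tx_1(s)\,ds+\int_0^t\sigma(s)\,dB(s),
\]
where $B$ is a Brownian motion with filtration $(\F_t)$. Averages of $y$ are computed from increments of $Y$. For the stability analysis, $w$ is instead any locally bounded signal, as in \cite{petri}.

An \emph{estimator} is a measurable causal map from $(u,Y)$ to $\R^n$-valued signals. A \emph{bank} consists of $N\ge2$ estimators $\hat x^1,\dots,\hat x^N$, called modes, and $\hat x^1$ is called the nominal observer. The modes may be observers with different gains, Kalman-type filters or anything else, and they may diverge. Given $\nu>0$, we define the cost of a signal $\hat x$ and the \emph{regret} of an estimator $\hat x$ by
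\begin{equation}\label{eq:regret}
J_t(\hat x):=\nu\int_0^te^{-\nu(t-s)}|x(s)-\hat x(s)|^2ds,\qquad
\Reg_t:=\E\Big[J_t(\hat x)-\min_{k}J_t(\hat x^k)\Big].
\end{equation}
Our goal is to make $\Reg_t$ small for all banks, scenarios and times. The answer depends on $\nu$ and $N$ through
\[
\Theta:=\frac1{\nu\log N}.
\]
Note that $\nu\le2/\Theta$. Upper bounds on $\Reg_t$ extend by conditioning to random scenarios that are independent of $B$.

\section{Hybrid estimation scheme}\label{sec:scheme}
The scheme consists of a reference, monitoring variables, a selection criterion and a reset rule. Its parameters are a period $\tau\in(0,\tau_0]$, a look-ahead $d\in\{1,2,\dots\}$ and a size $S\ge R$. The constant $\tau_0\le1$ is given by Lemma~\ref{lem:window} below. Let $t_j:=j\tau$, $I_j:=[t_j,t_{j+1})$, and
\[
\langle f,g\rangle_j:=\nu\int_{I_j}e^{-\nu(t_{j+1}-s)}f(s)^\top g(s)\,ds,\qquad \|f\|_j^2:=\langle f,f\rangle_j .
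\]

\subsection{Reference}
The modes are scored on $I_j$ against a vector $\tilde x_j\in\R^n$ that is computed at time $t_{j+d+1}$.

\begin{defn}\label{def:size}
The reference has \emph{size $S$} and \emph{center $m$} if, in every scenario, $\tilde x_j=m_j+\xi_j$, where $m_j$ and $\xi_j$ are $\F_{t_{j+d+1}}$-measurable, $|m_j|\le S$, and
\[
\E\big[e^{b^\top\xi_j}\mid\F_{t_{j+1}}\big]\le e^{S^2|b|^2/2}\qquad\text{for all }b\in\R^n .
\]
Here $m$ is the signal equal to $m_j$ on $I_j$.
\end{defn}

\subsection{Monitoring variables and selection criterion}
Let $\bar x^k:=\Pi_\X(\hat x^k)$, $\lambda:=e^{-\nu\tau(d+1)}$ and $\kappa:=1/(128S^2\nu\tau)$. On $I_j$ we combine the modes as
\begin{equation}\label{eq:mix}
\bar x:=\sum_kp^k_j\bar x^k,\qquad
p_j^k:=\frac{\exp(-\kappa\lambda\eta^k_{j-d-1})}{\sum_{l}\exp(-\kappa\lambda\eta^l_{j-d-1})}.
\end{equation}
The monitoring variables $\eta^k_j$ are zero for $j<0$. With $\delta^k:=\bar x^k-\bar x$, they are updated by
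\begin{equation}\label{eq:eta}
\eta_j^k:=\lambda\eta^k_{j-d-1}+\ell_j^k,\qquad
\ell^k_j:=\tfrac12\|\delta^k\|_j^2-2\langle\delta^k,\tilde x_j-\bar x\rangle_j .
\end{equation}
This is causal, because $\eta_j^k$ is first used at time $t_{j+d+1}$. Up to a term common to all modes, $\ell_j^k$ equals $\|\bar x^k-\tilde x_j\|_j^2-\frac12\|\delta^k\|_j^2$. The negative term is the reason why the bias of the reference will enter the regret quadratically.

\subsection{Reset rule}
Let $\bar\tau:=\tau\lfloor\tau_0/\tau\rfloor\in[\tau_0/2,\tau_0]$. Two zero-gain copies of the plant are reset in turn to the nominal estimate, one every $\bar\tau$ units of time, and the older one is used. Precisely, at time $t$ let $s(t):=\bar\tau\max\{0,\lfloor t/\bar\tau\rfloor-1\}$, and let $z$ solve \eqref{eq:plant} with $v=0$ and $z(s(t))=\bar x^1(s(t))$.

For a scalar signal $f$ and an interval $I$, let $[f]_I\in\R^n$ list the averages of $f$ over the $n$ equal subintervals of $I$. We abbreviate $[f]_j:=[f]_{I_j}$. Define
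\[
r(t):=\max\big\{|[y-z_1]_j|\ :\ I_j\subset[s(t),t]\big\},
\]
with $r(t)=0$ if there is no such $j$. The state estimate of the scheme is
\begin{equation}\label{eq:out}
\hat x(t):=z(t)+\sat_{\Gamma r(t)^{1/n}}\big(\bar x(t)-z(t)\big),
\end{equation}
where the constant $\Gamma$ is given by Proposition~\ref{prop:main}. All jumps occur at multiples of $\tau/n$, so there is no Zeno behavior.

\section{Design guidelines}\label{sec:design}
It remains to choose the reference. Let $O$ be the $n\times n$ matrix whose $l$-th column is $[s^{l-1}/(l-1)!]_{[0,1]}$. It is invertible, since a polynomial with zero average on $n$ disjoint intervals has $n$ zeros. For $H>0$ let
\[
D_H:=\operatorname{diag}(1,H,\dots,H^{n-1}),\qquad L_H:=D_H^{-1}O^{-1}.
\]
The next lemma is proved in Appendix~\ref{app:window}.

\begin{lem}\label{lem:window}
There exists $\tau_0\in(0,1]$ such that the following holds on every interval $I=[s,s+H]$ with $H\le1$.
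\begin{enumerate}
\item[(i)] If $f^{(n-1)}$ has Lipschitz constant $\Lambda$, then $|L_H[f]_I-(f,\dot f,\dots,f^{(n-1)})(s)|\le CH\Lambda$.
\item[(ii)] Let $H\le\tau_0$, and let $e$ be the difference of two solutions of \eqref{eq:plant} with the same input and with disturbances $v$ and $0$. Then
\[
\|e_1\|_I\le C|D_He(s)|+CH^n\|v\|_I,\qquad |[e_1]_I|\ge c|D_He(s)|-CH^n\|v\|_I .
\]
\item[(iii)] Let $H\le\tau_0$. There is a map $\Psi_I:\R^n\to\R^n$, determined by the input on $I$, with Lipschitz constant $CH^{2-n}$ and $|\Psi_I(0)|\le CH^{1-n}$, such that every solution satisfies
\[
\big|x(s)-L_H[x_1]_I-\Psi_I([x_1]_I)\big|\le CH\|v\|_I .
\]
\end{enumerate}
\end{lem}

Inserting noisy averages into $\Psi_I$ would create a large bias. Polynomials, however, can be evaluated without bias. Let $\zeta$ be a vector of linear combinations of increments of $Y$ on $[t_{j+1},t_{j+d+1}]$. It is Gaussian, and its covariance $\Sigma$ can be read from the quadratic variation of $Y$, so $\sigma$ need not be known. Let $g\sim\mathcal N(0,\Sigma)$ be independent of $B$, and let $\E_g$ denote integration over $g$ only.

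\begin{lem}\label{lem:poly}
Let $P$ be a real polynomial map into $\R^n$ with $\E|P(\zeta+\ii g)|^2\le S\tau$. Then $\tilde x_j:=\sat_S(\E_gP(\zeta+\ii g))$ satisfies Definition~\ref{def:size} with $|m_j-P(\E\zeta)|\le\tau$.
\end{lem}
\begin{proof}
The vector $V:=\E_gP(\zeta+\ii g)$ is real because $g$ is symmetric. The law of $\zeta-\E\zeta+\ii g$ is invariant under multiplication by $e^{\ii\theta}$, so all its nonconstant monomials have mean zero. Hence $\E V=P(\E\zeta)$. Take $m_j:=\E\tilde x_j$. Then $|m_j|\le S$ and $|m_j-\E V|\le\E|V|^2/S\le\tau$. Finally, $\tilde x_j$ is independent of $\F_{t_{j+1}}$ and bounded by $S$, so Hoeffding's lemma gives the exponential bound.
\end{proof}

We use three designs, all with $d=1$. The constant $C_1$ is chosen large enough.
\begin{enumerate}
\item[(D1)] \emph{Linear reference.} Take $\tau=\Theta^{-1/(2n)}$, $S=C_1\tau^{1/2-n}$ and $\tilde x_j=L_\tau[y]_{j+1}$.
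\item[(D2)] \emph{Polynomial reference.} Take $\tau=C_1(\log\log\Theta/\log\Theta)^{1/(n-1)}$ and $S=\Theta^{1/4}$. Let $P$ be the sum of $L_\tau$ and the Jackson approximation of $\Psi_{I_{j+1}}$ on $[-R,R]^n$ of degree $K=\lceil\tau^{1-n}\rceil$. Define $\tilde x_j$ as in Lemma~\ref{lem:poly}, with $\zeta=[y]_{j+1}$.
\item[(D3)] \emph{Plug-in reference.} Given $a>0$, take $\tau=\max\{\Theta^{-1/(2n)},a^{1/(n-1)}\}$, $S=C_1\tau^{1/2-n}$ and
$\tilde x_j=L_\tau[y]_{j+1}+\Psi_{I_{j+1}}([\sat_R\hat x^1_1]_{j+1})$.
\end{enumerate}

\section{Stability guarantees}
In this section $v$ and $w$ are arbitrary locally bounded measurable signals, and we consider solutions of \eqref{eq:plant} that remain in $\X$. We write $E_0:=|x(0)-\hat x^1(0)|$ and $W_t:=\|v\|_{[0,t]}+\|w\|_{[0,t]}$.

\begin{thm}\label{thm:iss}
Suppose that Assumption~\ref{ass:plant} holds and that, along these solutions, the nominal observer satisfies $|x(t)-\hat x^1(t)|\le\beta_1(E_0,t)+\gamma_1(W_t)$ with $\beta_1\in\mathcal{KL}$ and $\gamma_1\in\mathcal K_\infty$. Then there exist $\beta_2\in\mathcal{KL}$ and $\gamma_2\in\mathcal K_\infty$ such that
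\[
|x(t)-\hat x(t)|\le\beta_2(E_0,t)+\gamma_2(W_t)\qquad\text{for all }t\ge0 .
\]
The functions $\beta_2,\gamma_2$ do not depend on the other modes, on the reference, or on $N,\nu,\tau,d,S$.
\end{thm}
\begin{proof}
Let $s=s(t)\ge\max\{0,t-2\}$ and $E:=|x(s)-\hat x^1(s)|+W_t$. Gronwall's lemma gives $|x-z|\le CE$ on $[s,t]$, and therefore $r(t)\le CE$. By \eqref{eq:out}, $|x(t)-\hat x(t)|\le C(E+E^{1/n})$. We conclude from $E\le\beta_1(E_0,\max\{0,t-2\})+\gamma_1(W_t)+W_t$ and the subadditivity of $E\mapsto E+E^{1/n}$.
\end{proof}

A high-gain observer satisfies the hypothesis of Theorem~\ref{thm:iss} \cite{gho,khalil}.

\section{Performance improvement}
We now compare the scheme with the best mode in the state error. No convergence property is required of any mode.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass:plant} there exist $C,\Theta_0,a_0>0$ such that the following holds whenever $\Theta\ge\Theta_0$, for every bank, every scenario and every $t\ge0$.
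\begin{enumerate}
\item[(i)] If the plant is in phase-variable form, design (D1) gives $\Reg_t\le C\Theta^{-1/n}$.
\item[(ii)] Design (D2) gives $\Reg_t\le C(\log\log\Theta/\log\Theta)^{2/(n-1)}$.
\item[(iii)] If $a\le a_0$ and $\E\,\nu\int_0^te^{-\nu(t-s)}|x_1(s)-\hat x^1_1(s)|^2ds\le a^2$, design (D3) gives $\Reg_t\le C(\Theta^{-1/n}+a^{2/(n-1)})$.
\end{enumerate}
\end{thm}

The proof rests on the next proposition, which is proved in Appendix~\ref{app:main}.

\begin{prop}\label{prop:main}
There exists $\Gamma$, depending only on the data of Assumption~\ref{ass:plant}, with the following property. If the reference has size $S\ge R$ and center $m$, then
\[
\Reg_t\le C\Big(\tau^2+\nu+\frac{dS^2\tau}{\Theta}\Big)+4\,\E J_{t'}(m),
\]
where $t'$ is the largest $t_j$ not exceeding $\max\{0,t-\tau\}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\Theta_0$ large and $a_0$ small, all three designs have $\tau\le\tau_0$ and $\nu\le\tau^2$. Also $|x(s)-x(t_{j+1})|\le C\tau$ for $s\in I_j$.

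(i) Take $m_j=L_\tau[x_1]_{j+1}$. Then $\xi_j$ is centered, Gaussian and independent of $\F_{t_{j+1}}$, with covariance of norm at most $C\tau^{1-2n}$. Since $|m_j|\le C\tau^{1-n}$, the reference has size $S$. In phase-variable form $x=(x_1,\dots,x_1^{(n-1)})$, so Lemma~\ref{lem:window}(i) gives $J_{t'}(m)\le C\tau^2$. Finally $S^2\tau/\Theta=C_1^2\tau^{2-2n}/\Theta\le C\tau^2$.

(ii) By Lemma~\ref{lem:window}(iii) and Jackson's theorem, $P$ is within $C\tau^{2-n}/K\le C\tau$ of $L_\tau+\Psi_{I_{j+1}}$ on the cube, and $|P|\le C\tau^{1-n}$ there. In particular $|P(\E\zeta)-x(t_{j+1})|\le C\tau$. The entries of $\zeta$ are independent, with means in $[-R,R]$ and variances at most $C/\tau$. Bernstein's inequality and the Gaussian moment bounds give
\[
\tau^{-1}\E|P(\zeta+\ii g)|^2\le C\tau^{1-2n}(CK/\tau)^{nK}\le\exp\big(C\tau^{1-n}\log(1/\tau)\big)\le\Theta^{CC_1^{1-n}}
\]
for large $\Theta$, with $C$ independent of $C_1$. For $C_1$ large the last term is at most $S$. Lemma~\ref{lem:poly} then shows that the reference has size $S$ and that $J_{t'}(m)\le C\tau^2$. Moreover $S^2\tau/\Theta\le\Theta^{-1/2}\le\tau^2$.

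(iii) Take $\xi_j$ as in (i) and $m_j=\tilde x_j-\xi_j$. Again $|m_j|\le C\tau^{1-n}$, the reference has size $S$, and $S^2\tau/\Theta\le C\tau^2$. Lemma~\ref{lem:window}(iii) and the Cauchy--Schwarz inequality give
\[
|m_j-x(t_{j+1})|^2\le C\tau^2+C\tau^{4-2n}\,\frac1\tau\int_{I_{j+1}}|x_1-\hat x_1^1|^2ds .
\]
If $t_{j+1}\le t'$, then $I_{j+1}\subset[0,t]$. Summing with the discount factors yields $\E J_{t'}(m)\le C\tau^2+C\tau^{4-2n}a^2\le C\tau^2$.
\end{proof}

\section{Performance limitations}
\subsection{Optimality of the rates}
Fix $N$, $\nu$ and $t\ge1/\nu$. We call a number \emph{unavoidable} if there is a bank of $N$ modes for which every estimator has $\Reg_t$ at least that large in some scenario. The estimator may be designed with full knowledge of the plant and of the bank.

Besides phase-variable plants, we consider
\begin{equation}\label{eq:hard}
\dot x_1=x_2+u\sin(x_1/u),\qquad \dot x_i=x_{i+1}\ \ (1<i<n),\qquad\dot x_n=v,
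\end{equation}
with $\mathcal U=[0,1]$, where the nonlinearity is zero for $u=0$. It satisfies Assumption~\ref{ass:plant}.

\begin{thm}\label{thm:lower}
The following holds for all $N\ge2$ and $t\ge1/\nu$, with constants and thresholds independent of $N$, $\nu$ and $t$.
\begin{enumerate}
\item[(i)] Suppose that the plant is in phase-variable form and that some scenario with $|v|\le M/2$ remains in a compact subset of $\operatorname{int}\X$. Then $c\,\Theta^{-1/n}$ is unavoidable for all large $\Theta$.
\item[(ii)] For \eqref{eq:hard} with $0\in\operatorname{int}\X$, the value $c(\log\log\Theta/\log\Theta)^{2/(n-1)}$ is unavoidable for all large $\Theta$.
\item[(iii)] For the same plant and every $p\ge2$, there is $c_p>0$ such that $c_p(\Theta^{-1/n}+a^{2/(n-1)})$ is unavoidable when $a\le c_p$ and $a^{-2}\le\Theta\le a^{-p}$. The bank and the scenario can be chosen such that $|x_1-\hat x_1^k|\le a$ for all modes and all times.
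\end{enumerate}
\end{thm}

To prove this, we split $[t-1/\nu,t]$ into $Q:=\lfloor\log_2N\rfloor$ segments $\mathcal T_1,\dots,\mathcal T_Q$ of equal length $T\in[\Theta/2,2\Theta]$. To each $\omega\in\{\pm1\}^Q$ we attach a finitely supported law on scenarios. All these scenarios have the same input and $\sigma\equiv\bar\sigma$. Let $\E_\omega$ be the corresponding expectation and $\sfP_\omega$ the law of $Y$ on $[0,t]$. The bank consists of the optimal filters
\[
\hat x^\omega(s):=\E_\omega\big[x(s)\mid Y|_{[0,s]}\big],
\]
repeated if $2^Q<N$. By Bayes' formula, $\hat x^\omega(s)$ is a convex combination of the values that $x(s)$ can take under $\omega$.

\begin{lem}\label{lem:assouad}
Suppose that, for every $i$ and all $\omega,\omega'$ that differ only in entry $i$,
\[
\int_{\mathcal T_i}\int|\hat x^\omega(s)-\hat x^{\omega'}(s)|^2\,d(\sfP_\omega\wedge\sfP_{\omega'})\,ds\ge\Delta T .
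\]
Then $\Delta/(4e)$ is unavoidable, and the scenario can be taken in the support of one of the laws.
\end{lem}
\begin{proof}
We may assume that $\E_\omega J_t(\hat x)<\infty$ for all $\omega$. By orthogonality of conditional expectations,
\[
\E_\omega\big[J_t(\hat x)-J_t(\hat x^\omega)\big]\ge\frac\nu e\sum_i\E_\omega\int_{\mathcal T_i}|\hat x-\hat x^\omega|^2ds .
\]
Average over $\omega$. In the $i$-th term, pair $\omega$ with $\omega'$ and use $|\hat x-\hat x^\omega|^2+|\hat x-\hat x^{\omega'}|^2\ge\frac12|\hat x^\omega-\hat x^{\omega'}|^2$. The averaged regret is at least $\frac\nu e\,Q\,\Delta T/4=\Delta/(4e)$.
\end{proof}

In each construction, a segment is filled with as many consecutive \emph{blocks} of a given length as it can hold. Random parameters are drawn independently on different blocks. Hence $\TV(\sfP_\omega,\sfP_{\omega'})$ is at most the sum of the distances on the blocks of $\mathcal T_i$.

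Suppose that on a block $x_1$ equals a known function plus $\bar\sigma\sum_lA_lf_l$, with orthonormal functions $f_l$ and a random vector $A$. Then a sufficient statistic for the block is $A$ plus an independent standard Gaussian vector. The standard Gaussian density $\mathsf g$ satisfies
\begin{equation}\label{eq:hermite}
\|(h\cdot\nabla)^k\mathsf g\|_{L^1}\le|h|^k\sqrt{k!}
\end{equation}
for every vector $h$, because the $k$-th Hermite polynomial has second moment $k!$. We fix a smooth function $b:\R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. The start of a block is denoted by $s_0$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $x^0$ be the state of the given scenario, and let $\eps:=\Theta^{-1/(2n)}$. On blocks of length $\eps$ in $\mathcal T_i$ set
\[
x_1(s)=x_1^0(s)+\mu\,\omega_i\,\eps^n\,b\big((s-s_0)/\eps\big),
\]
and set $x_1=x_1^0$ elsewhere. The state changes by at most $C\mu\eps$ and the disturbance by at most $C\mu$. This is therefore a scenario for small $\mu$ and large $\Theta$, and $\hat x^\omega$ is its state. Changing $\omega_i$ changes $x_1$ by at most $2\mu\eps^n\sqrt T\le C\mu$ in $L^2$. By \eqref{eq:hermite} with $k=1$, the total variation distance is at most $1/2$ for small $\mu$. The same change moves $x_n$ by $2\mu\eps|b^{(n-1)}|$ on each block. Lemma~\ref{lem:assouad} applies with $\Delta=c\eps^2$. For $\mu\le1/2$, all modes have output error at most $\Theta^{-1/2}$.

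\smallskip
(ii) and (iii). We first prove the following claim for \eqref{eq:hard}. There are $c_0,C_0>0$ such that, if $\eps\le c_0$ and the integer $K\ge1$ satisfy
\begin{equation}\label{eq:range}
K\eps^{n-1}\le c_0,\qquad C_0(1+K\eps)\le\Theta\le\eps^{-K/2},
\end{equation}
then $c\eps^2$ is unavoidable, with modes whose output error is at most $\pi K\eps^{n-1}$.

\emph{Scenarios.} Take $u\equiv\eps^{n-1}$ and a small constant $\mu\le1$. Use blocks of length $T_b:=(12+K\eps)/\mu$. For $C_0$ large, they cover at least half of each segment. Let $\psi$ be smooth and $1$-periodic, with $\psi(s)=s$ on $[0,1/2]$. On each block of $\mathcal T_i$, draw $Z$ from the binomial law with parameters $(K,1/2)$ conditioned on $(-1)^Z=\omega_i$, and set
\[
\vartheta(s):=\mu\psi(s)+\pi\eps Z\,b\big((s-s_0)/T_b\big).
\]
Outside the blocks set $\vartheta:=\mu\psi$. A solution of \eqref{eq:hard} is given by
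\[
x_1=\eps^{n-2}\vartheta,\qquad x_2=\eps^{n-2}\dot\vartheta-\eps^{n-1}\sin(\vartheta/\eps),\qquad x_l=x_2^{(l-2)},\qquad v=x_2^{(n-1)}.
\]
The derivatives of $\vartheta$ of orders $1,\dots,n$ are bounded by $C\mu$. So the $k$-th derivative of $\sin(\vartheta/\eps)$ is bounded by $C\mu\eps^{-k}$ for $1\le k<n$. It follows that $|v|\le C\mu$ and $|x|\le C(\mu+c_0)$. We fix $\mu$ so small that this is a scenario for all small $c_0$.

\emph{Separation.} On the middle third of a block, $\dot\vartheta=\mu\dot\psi$ and $\sin(\vartheta/\eps)=\omega_i\sin(\mu\psi/\eps)$. There $x_n$ is determined by $\omega_i$, and so $\hat x_n^\omega=x_n$. On each interval $[l,l+1/2]$, $l\in\mathbb Z$, inside this middle third, changing $\omega_i$ changes $x_n$ by
\[
2\mu^{n-2}\eps\,\big|\sin^{(n-2)}\big(\mu(s-l)/\eps\big)\big| .
\]
Each block contains at least $T_b/6$ such intervals. For small $c_0$ we obtain $\int_{\mathcal T_i}|\hat x^\omega-\hat x^{\omega'}|^2ds\ge c\eps^2T$ for every output record.

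\emph{Indistinguishability.} The sufficient statistic of a block is $\theta Z$ plus a standard Gaussian variable, with $\theta^2\le\pi^2\eps^{2n-2}T_b/\bar\sigma^2$. By \eqref{eq:range},
\[
\theta^2K\le C(c_0\eps^{n-1}+c_0^2\eps)\le\eps
\]
for small $c_0$. The densities of this statistic for the two parities differ by
$2^{1-K}\sum_{l=0}^K(-1)^l\binom Kl\mathsf g(\cdot-\theta l)$.
The sum is a $K$-th finite difference with step $\theta$, so its $L^1$ norm is at most $\theta^K\|\mathsf g^{(K)}\|_{L^1}$. By \eqref{eq:hermite}, the distance on one block is at most $(\theta^2K)^{K/2}\le\eps^{K/2}$. A segment has at most $\Theta/6$ blocks, so $\TV(\sfP_\omega,\sfP_{\omega'})\le1/6$.

Lemma~\ref{lem:assouad} now applies with $\Delta=c\eps^2$. Any two of the signals $x_1$ above differ by at most $\pi K\eps^{n-1}$, which bounds the output error of the modes. The claim is proved.

For (ii), take $\eps=c_1(\log\log\Theta/\log\Theta)^{1/(n-1)}$ and $K=\lfloor c_0\eps^{1-n}\rfloor$. For large $\Theta$ we have $K=O(\log\Theta)$ and $\frac K2\log(1/\eps)\ge c\,c_1^{1-n}\log\Theta$. Thus \eqref{eq:range} holds when $c_1$ is small.

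For (iii), take $K=\lceil2(n-1)p\rceil$ and $\eps^{n-1}=a/(\pi K)$. Then $\eps^{-K/2}\ge a^{-p}$, and \eqref{eq:range} holds for small $a$. This gives the term $a^{2/(n-1)}$. The construction of (i), with $u=0$ and $x^0=0$, gives the term $\Theta^{-1/n}$ with output errors at most $\Theta^{-1/2}\le a$. We use the bank that gives the larger bound.
\end{proof}

\subsection{Plants that admit a polynomial rate}
Plant \eqref{eq:hard} oscillates at arbitrarily small scales, so one might hope that smooth plants always admit a polynomial rate. The next theorem shows that they do not, and gives the exact condition in the analytic case.

\begin{ass}\label{ass:analytic}
The map $\varphi$ does not depend on $u$ and is real analytic on a connected open neighborhood of $\X$. Moreover $\varphi(0)=0$ and $0\in\operatorname{int}\X$.
\end{ass}

Let $\mathcal H$ be the observability map, so that $\mathcal H(x)=(x_1,\dot x_1,\dots,x_1^{(n-1)})$ along solutions. Its $i$-th entry is $x_i$ plus an analytic function of $x_1,\dots,x_{i-1}$. It is thus an analytic diffeomorphism from the neighborhood onto its image. We denote its inverse by $\Phi$.

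\begin{thm}\label{thm:entire}
Under Assumptions~\ref{ass:plant} and~\ref{ass:analytic}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] There exist $\alpha,C,\Theta_0>0$ such that, whenever $\Theta\ge\Theta_0$, every bank admits an estimator with $\Reg_t\le C\Theta^{-\alpha}$ for all scenarios and all $t\ge0$.
\item[(b)] On $\mathcal H(\X)$, the map $\Phi$ coincides with an entire map of finite order.
\end{enumerate}
When they hold, the estimator in (a) can be taken to be the scheme of Section~\ref{sec:scheme}.
\end{thm}

\begin{proof}
\emph{(b) implies (a).} Expand the entire map as $\sum_k\Phi_k(\zeta,\dots,\zeta)$, with real symmetric $k$-linear maps $\Phi_k$. Cauchy's estimates and polarization give $\|\Phi_k\|\le Ck^{-2\rho k}$ on $\mathbb C^n$, for some $\rho\in(0,1/2]$.

Take $\tau=2^{-q}\le\tau_0$ and $d=2^q$, with $q\ge1$. Let $K$ be the least integer with $K^K\ge2^q$, so that $K\log K\le Cq$. For $s=t_{j+1}$ and $l\ge0$ define
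\[
V_l:=L_{2^{-l}}[y]_{[s,s+2^{-l}]},\qquad\zeta_0:=V_0,\qquad\zeta_l:=V_l-V_{l-1}\quad(l\ge1).
\]
Since $x_1^{(n)}$ is bounded, Lemma~\ref{lem:window}(i) gives $|\E\zeta_l|\le C2^{-l}$ and $\sum_{l\ge0}\E\zeta_l=\mathcal H(x(s))$. Also $\E|\zeta_l|^2\le C4^{nl}$. We apply Lemma~\ref{lem:poly} to $\zeta=(\zeta_0,\dots,\zeta_q)$ and
\[
P(\zeta):=\sum_{k\le K}\ \sum_{l_1+\dots+l_k\le q}\Phi_k(\zeta_{l_1},\dots,\zeta_{l_k}).
\]
Without the two truncations, this series evaluated at the means equals $x(s)$. Write $|l|:=l_1+\dots+l_k$. When $|l|>q$ we have $2^{-|l|}\le2^{-q/2}2^{-|l|/2}$, and hence
\[
|P(\E\zeta)-x(s)|\le\sum_{k>K}\|\Phi_k\|C^k+2^{-q/2}\sum_k\|\Phi_k\|C^k\le C\tau^\rho .
\]
By H\"older's inequality, each term of $P(\zeta+\ii g)$ has $L^2$ norm at most $\|\Phi_k\|(C\sqrt k)^k2^{n|l|}$. Moreover $\sum_{|l|\le q}2^{n|l|}\le2^{(n+1)q}2^k$. Since $K\log K\le Cq$, we get $\E|P(\zeta+\ii g)|^2\le\tau^{-C}$. So the reference has size $S=\tau^{-C_2}$ for some constant $C_2\ge1$. Proposition~\ref{prop:main} gives $\Reg_t\le C(\tau^{2\rho}+\tau^{-2C_2}/\Theta)$. Choosing $\tau$ within a factor two of $\Theta^{-1/(4C_2)}$ proves (a).

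\smallskip
\emph{(a) implies (b).} Fix an entry $\Phi^i$ of $\Phi$ and a small $r>0$. Let $E_K$ be the uniform distance on $[-r,r]^n$ from $\Phi^i$ to the polynomials of total degree at most $K$. By the Hahn--Banach and Riesz theorems, there are probability measures $\pi_+,\pi_-$ on this cube that have the same moments up to degree $K$ and satisfy
\[
\int\Phi^i\,d\pi_+-\int\Phi^i\,d\pi_-=2E_K .
\]
By Carath\'eodory's theorem they can be taken finitely supported.

Let $K$ be large, $N=2$, $\Theta=K^{K/8}$ and $t=1/\nu$. There is one segment, and we use blocks of unit length. On a block with midpoint $s_c$, draw $Z$ from $\pi_\omega$ and set
\[
x_1(s)=b(s-s_0)\sum_{l=1}^nZ_l\frac{(s-s_c)^{l-1}}{(l-1)!}.
\]
Set $x_1=0$ elsewhere, and $x=\Phi(x_1,\dots,x_1^{(n-1)})$. As $\varphi(0)=0$, the state and the corresponding disturbance are $O(r)$. This is a scenario for small $r$, and $x(s_c)=\Phi(Z)$.

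The sufficient statistic of a block is $GZ$ plus a standard Gaussian vector, for a fixed matrix $G$. In the Taylor expansion of $\mathsf g(\cdot-GZ)$, the terms of degree at most $K$ have the same mean under $\pi_+$ and $\pi_-$. By \eqref{eq:hermite}, the distance on one block is at most $\sum_{k>K}C^k/\sqrt{k!}\le K^{-K/4}$. Hence $\TV(\sfP_+,\sfP_-)\le2\Theta K^{-K/4}=2/\Theta$.

We have $\E_\pm\hat x^\pm(s)=\E_\pm x(s)$, the modes are bounded by $R$, and $|\dot x|\le C$. Therefore, on each block,
\[
\Big|\int\big(\hat x^+_i(s)-\hat x_i^-(s)\big)\,d(\sfP_+\wedge\sfP_-)\Big|\ge2E_K-C|s-s_c|-4R/\Theta .
\]
By the Cauchy--Schwarz inequality and integration in $s$, Lemma~\ref{lem:assouad} applies with $\Delta=c\max\{0,E_K-2R/\Theta\}^3$. Statement (a) now implies $E_K\le CK^{-\gamma K}$ for some $\gamma>0$.

Let $P_K$ be a best approximation of degree $K$, and let $A:=(1+2|\zeta|/r)^n$. By Bernstein's inequality, $|P_{K+1}(\zeta)-P_K(\zeta)|\le CK^{-\gamma K}A^{K+1}$ on $\mathbb C^n$. So $P_K$ converges locally uniformly to an entire function, which equals $\Phi^i$ on the cube. The terms with $K^\gamma\ge2A$ add up to at most $CA$. There are at most $(2A)^{1/\gamma}$ other terms, each bounded by $CA^{(2A)^{1/\gamma}+1}$. The limit thus has finite order. Since $\Phi$ is real analytic on a connected open set containing $\mathcal H(\X)$, the identity theorem gives (b).
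\end{proof}

\begin{rem}
The lower bounds are worst-case over banks, and the banks used in the proofs consist of optimal filters for different disturbance laws. A particular bank, such as a given family of constant-gain observers, may admit a faster rate.
\end{rem}

\section{Case studies}\label{sec:cases}
\subsection{The output cost can prefer the worse mode}
Consider $\dot x_1=x_2$, $\dot x_2=-x_1+v$ with $v=1$ and $w=0$, at the equilibrium $(1,0)$. A Luenberger observer with a stabilizing gain $(l_1,l_2)$ has steady-state error $(1,l_1)/(1+l_2)$. With the weights of the first example in \cite{petri}, the running cost used there is $(1+0.1(l_1^2+l_2^2))|y-\hat y|^2$. The gain $(1,0)$ has running cost $1.1$ and squared state error $2$. The gain $(10,3)$ has running cost $11.9/16<0.75$ and squared state error $101/16>6$. The output cost prefers the mode whose squared state error is more than three times larger.

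\subsection{Van der Pol oscillator}
The oscillator of \cite{petri} is in phase-variable form with $n=2$. Its nonlinearity can be modified outside $\X$ so that Assumption~\ref{ass:plant} holds. Let $\bar y_1,\bar y_2$ be the averages of $y$ over the two halves of $I_{j+1}$. Design (D1) reads
\[
\tilde x_j=\Big(\frac{3\bar y_1-\bar y_2}2,\ \frac{2(\bar y_2-\bar y_1)}\tau\Big),\qquad\tau=(\nu\log N)^{1/4}.
\]
For any bank and for $\nu\log N$ small, Theorem~\ref{thm:upper} gives $\Reg_t\le C\sqrt{\nu\log N}$.

\subsection{Analytic plants}
Let $0\in\operatorname{int}\X$. For $\dot x_1=x_2+\varphi_1(x_1)$, $\dot x_2=v$, we have $\Phi(\zeta)=(\zeta_1,\zeta_2-\varphi_1(\zeta_1))$. By Theorem~\ref{thm:entire}, a polynomial rate for all banks is achievable when $\varphi_1=\sin$. It is not achievable when $\varphi_1=\tanh$, which has complex poles.

Entire nonlinearities of finite order are not sufficient in higher dimension. For $\dot x_1=x_2+\sin x_1$, $\dot x_2=x_3+\sin x_2$, $\dot x_3=v$, the last entry of $\Phi$ is
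\[
\zeta_3-\zeta_2\cos\zeta_1-\sin(\zeta_2-\sin\zeta_1).
\]
At $\zeta=(\ii s,0,0)$ its modulus is $|\sinh(\sinh s)|$. It has infinite order, so no polynomial rate holds for all banks.

\section{Conclusion}
For triangular plants with bounded state, a bounded disturbance in the last equation and white measurement noise, a multi-observer can match its best mode in the state estimation error while remaining input-to-state stable. This answers the question of \cite{petri} for that class, with optimal worst-case rates. The required horizon is polynomial in the accuracy for phase-variable plants and can be exponential otherwise. For autonomous analytic plants with an interior equilibrium, the complex growth of the inverse observability map decides whether it is polynomial.

The performance results assume that the input and the disturbance do not react to the measurement noise. Closed-loop operation, colored noise and the optimal exponent in Theorem~\ref{thm:entire} are not treated here.

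\appendices
\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
(i) By Taylor's formula, $[f]_I$ is within $CH^n\Lambda$ of $OD_H(f,\dots,f^{(n-1)})(s)$. Multiply by $L_H$, whose norm is at most $CH^{1-n}$.

(ii) Let $\chi(\theta):=D_He(s+H\theta)$ for $\theta\in[0,1]$, and let $A$ be the upper shift matrix. The map $\varphi_i$ depends only on $x_1,\dots,x_i$, and $H^i|e_l|\le H|\chi_l|$ for $l\le i$. Hence
\[
|\chi'-A\chi|\le CH|\chi|+H^n\|v\|_I .
\]
Gronwall's lemma gives $|\chi|\le C|\chi(0)|+CH^n\|v\|_I$, which implies the first inequality. Variation of constants then gives
\begin{equation}\label{eq:nearlin}
\big|[e_1]_I-OD_He(s)\big|\le C_3H|D_He(s)|+CH^n\|v\|_I .
\end{equation}
Choose $\tau_0\le1$ such that $C_3\tau_0|O^{-1}|\le1/2$. The second inequality follows.

(iii) Let $F(x^0)$ be the vector $[x_1]_I$ for the solution with $v=0$ and $x(s)=x^0$. By \eqref{eq:nearlin}, $F=O\circ(\mathrm{id}+G)\circ D_H$, where $G$ has Lipschitz constant at most $C_3H|O^{-1}|\le1/2$. So $F$ is a bijection, and $D_HF^{-1}$ has Lipschitz constant at most $2|O^{-1}|$. Moreover
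\[
F^{-1}=L_H+\Psi_I,\qquad\Psi_I:=-D_H^{-1}\circ G\circ D_HF^{-1}.
\]
Thus $F^{-1}$ has Lipschitz constant $CH^{1-n}$, and $\Psi_I$ has Lipschitz constant $CH^{2-n}$. Since $|F(0)|\le C$, we get $|\Psi_I(0)|=|F^{-1}(0)|\le CH^{1-n}$. Finally, \eqref{eq:nearlin} with $e(s)=0$ gives $|[x_1]_I-F(x(s))|\le CH^n\|v\|_I$. Applying $F^{-1}$ completes the proof.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\emph{Step 1: monitoring variables.} Write $\E_j:=\E[\,\cdot\mid\F_{t_{j+1}}]$. The weights $p_j^k$ and the signals $\delta^k$ on $I_j$ are $\F_{t_{j+1}}$-measurable. The measure that defines $\langle\cdot,\cdot\rangle_j$ has mass at most $\nu\tau$. By Definition~\ref{def:size} and the choice of $\kappa$, for every real $\theta$,
\begin{equation}\label{eq:subg}
\E_j\exp\big(\theta\kappa\langle\delta^k,\xi_j\rangle_j\big)\le\exp\big(\theta^2\kappa\|\delta^k\|_j^2/256\big).
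\end{equation}
Let $a_k:=4\kappa\langle\delta^k,m_j-\bar x\rangle_j$. Both $|\delta^k|$ and $|m_j-\bar x|$ are at most $2S$. Hence $|a_k|\le1/8$ and $a_k^2\le\frac\kappa2\|\delta^k\|_j^2$. By convexity of the exponential, and since $e^{a-a^2}\le1+a$ for $|a|\le1/2$,
\[
e^{-\kappa\ell_j^k}\le\tfrac12(1+a_k)+\tfrac12\exp\big(4\kappa\langle\delta^k,\xi_j\rangle_j-\tfrac\kappa2\|\delta^k\|_j^2\big).
\]
We have $\sum_kp_j^ka_k=0$ because $\sum_kp_j^k\delta^k=0$. With \eqref{eq:subg}, this gives $\E_j\sum_kp_j^ke^{-\kappa\ell_j^k}\le1$.

Let $U_j:=\frac1N\sum_ke^{-\kappa\eta_j^k}$. By \eqref{eq:mix}, \eqref{eq:eta} and Jensen's inequality,
\[
\E_jU_j\le\frac1N\sum_ke^{-\kappa\lambda\eta^k_{j-d-1}}\le U_{j-d-1}^\lambda .
\]
By induction $\E U_j\le1$. Since $\max_k(-\eta_j^k)\le\kappa^{-1}\log(NU_j)$, we obtain
\begin{equation}\label{eq:maxeta}
\E\max_k(-\eta_j^k)\le\kappa^{-1}\log N .
\end{equation}

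\emph{Step 2: state error of $\bar x$.} Let $f_j^k:=-2\langle\delta^k,\xi_j\rangle_j-\frac14\|\delta^k\|_j^2$. Expanding the squares and using Young's inequality,
\begin{align}
\|x-\bar x\|_j^2-\|x-\bar x^k\|_j^2
&=-\ell_j^k-\tfrac12\|\delta^k\|_j^2+2\langle\delta^k,x-m_j\rangle_j-2\langle\delta^k,\xi_j\rangle_j\notag\\
&\le-\ell_j^k+f_j^k+4\|x-m_j\|_j^2.\label{eq:onestep}
\end{align}
Define $\varrho_j^k:=\lambda\varrho^k_{j-d-1}+f_j^k$, with $\varrho_j^k=0$ for $j<0$. By \eqref{eq:subg}, $\E_je^{\kappa f_j^k}\le1$. The variable $\varrho^k_{j-d-1}$ is $\F_{t_j}$-measurable, so induction gives $\E e^{\kappa\varrho_j^k}\le1$. Therefore $\E\max_k\varrho_j^k\le\kappa^{-1}\log N$.

Let $t'=t_J$. We sum \eqref{eq:onestep} over $j<J$ with the factors $e^{-\nu\tau(J-1-j)}$ and group the indices modulo $d+1$. This gives
\[
J_{t'}(\bar x)-J_{t'}(\bar x^k)\le\sum_{j=J-d-1}^{J-1}e^{-\nu\tau(J-1-j)}(\varrho_j^k-\eta_j^k)+4J_{t'}(m).
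\]
Take the maximum over $k$ and the expectation, and use \eqref{eq:maxeta}. The interval $[t',t]$ has length at most $2\tau$ and adds at most $C\nu$. Also $J_t(\bar x^k)\le J_t(\hat x^k)$, since $x\in\X$. As $\kappa^{-1}\log N=128S^2\tau/\Theta$,
\begin{equation}\label{eq:barx}
\E\Big[J_t(\bar x)-\min_kJ_t(\hat x^k)\Big]\le\frac{256(d+1)S^2\tau}\Theta+C\nu+4\,\E J_{t'}(m).
\end{equation}

\emph{Step 3: cost of the projection.} Fix a time $t$. Let $s=s(t)$, $e:=x-z$ and $\rho:=|e(t)|$. We have $\rho\le C$, because $z$ starts in $\X$ and $t-s\le2$. If $\rho\le\Gamma r(t)^{1/n}$, then \eqref{eq:out} projects $\bar x(t)$ onto a ball that contains $x(t)$, and the error does not increase. Otherwise the error is at most $2\rho$. Thus
\begin{equation}\label{eq:proj}
|x(t)-\hat x(t)|^2\le|x(t)-\bar x(t)|^2+4\rho^2\,\mathbf 1\{\Gamma r(t)^{1/n}<\rho\}.
\end{equation}
The times $t<\bar\tau$ add at most $C\nu$ to the cost. Let now $t\ge\bar\tau$ and $t\in I_j$. We condition on $\F_s$, which makes $e$ deterministic.

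For a small constant $\theta>0$, set $q:=\lfloor\theta\rho/\tau\rfloor$, $H:=q\tau$ and $I:=[t_j-H,t_j]$. If $\theta$ is small, then $H\le\bar\tau$ and $I\subset[s,t]$. Suppose that $q\ge1$, so that $\theta\rho/2\le H\le\theta\rho$. Gronwall's lemma gives $\rho\le C|e(t_j-H)|+CH$. For small $\theta$ it follows that
\[
\chi:=|D_He(t_j-H)|\ge cH^{n-1}\rho\ge cH^n/\theta .
\]
Decreasing $\theta$ once more, we get $\chi\ge H^n$, and Lemma~\ref{lem:window}(ii) gives $\|e_1\|_I\le C\chi$ and $|[e_1]_I|\ge c\chi$.

So the average of $e_1$ has modulus at least $c_2\chi$ on one of the $n$ subintervals of $I$, for a constant $c_2>0$. This subinterval is the union of $q$ of the intervals of length $\tau/n$ that enter the definition of $r(t)$. Since $\|e_1\|_I\le C\chi$, the average of $e_1$ has modulus at least $c_2\chi/2$ on at least $cq$ of them. The noise averages on these intervals are independent and symmetric. With probability at least $1/2$, each of them does not reduce the modulus. Hence, with conditional probability at least $1-2^{-cq}$,
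\[
r(t)\ge c_2\chi/2\ge\tfrac{c_2}2(\theta\rho/2)^n .
\]
We choose $\Gamma:=(2/\theta)(2/c_2)^{1/n}$, so that this inequality implies $\Gamma r(t)^{1/n}\ge\rho$. The last term of \eqref{eq:proj} then has conditional expectation at most
\[
4\rho^2\,2^{-c\lfloor\theta\rho/\tau\rfloor}\le C\tau^2,
\]
and this bound also holds when $q=0$. Integrating in time gives $\E J_t(\hat x)\le\E J_t(\bar x)+C(\tau^2+\nu)$. Together with \eqref{eq:barx}, this proves the proposition.\hfill$\blacksquare$

\end{document}
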